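# MINIMAX REGRESSION FOR RISK-AVERSE OPTIMIZATION: LEAST SQUARES VERSUS RISK TUNING

Claude

*Autonomous unpublished manuscript*

**Abstract**

In risk-averse optimization, random inputs $V$ are often replaced by regressions $f(W)$ on some factors. The risk quadrangle suggests tuning the regression to the risk measure, so that CVaR would call for quantile regression, but it leaves open what can be guaranteed about the resulting decisions. We judge a regression by the largest loss in true objective value it can cause over a family of problems, and we determine which regression makes that loss smallest.

For bounded inputs and factors without atoms, the conditional mean does so, simultaneously for all law-invariant regular measures of risk that satisfy a pooling condition. These include every monotonic or positively homogeneous one that is finite on some $\mathcal L^p$, $p<\infty$. The family of costs must allow an arbitrary bounded function of the factors to be added. Its members can be affine in the inputs or, for monotonic risk, convex, provided the family is closed under linearization. For costs $V+h(W)$ and CVaR at level $\alpha\ge 1/2$, the guarantee of quantile regression is never better than that of least squares, and it can be worse by a factor arbitrarily near $1/(1-\alpha)$.

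Tuning matters in two other settings. The first is affine models with $d$ factors, for finite, positively homogeneous risk with unique risk identifiers. There a fit to stress scenarios is minimax when $d=1$ and within a factor $1+\sqrt{d+1}$ in general, an order that no componentwise rule can improve. The second is monotonic expectation quadrangles whose regret function has a tail exponent. For costs $V+h(W)$, that exponent alone determines a regression within a factor 2 of minimax.

**Keywords:** *risk quadrangle, risk tuning, generalized regression, factor models, conditional value-at-risk, deviation measures, risk identifiers, stochastic optimization.*

## 1 Introduction

Optimization under uncertainty often begins by simplifying the uncertainty. Suppose a decision $x$ has cost $g_x(V,W)$, where $V$ is a random vector of inputs and $W$ is a random vector of factors. For a measure of risk $\mathcal R$, the problem is to

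$$\text{minimize } \mathcal R(g_x(V,W)) \text{ over the feasible } x. \tag{1.1}$$

A factor model substitutes a regression $f(W)$ for $V$, and the problem actually solved is to

$$\text{minimize } \mathcal R(g_x(f(W),W)) \text{ over the feasible } x. \tag{1.2}$$

Which regression should be used?

The risk quadrangle of Rockafellar and Uryasev [2013] links $\mathcal R$ with a deviation $\mathcal D(X)=\mathcal R(X)-EX$, a regret, an error and a statistic. The error defines a form of regression, called *tuned* to $\mathcal R$, which amounts to minimizing $\mathcal D(V-f(W))$ and then fixing the intercept. In their introduction those authors ask what guarantee connects the solutions of (1.2) with those of (1.1), and they leave the question for further research. Following Rockafellar et al. [2008], they propose tuning as the guide. For $\mathrm{CVaR}_\alpha$ they tentatively recommend quantile regression at level $\alpha$. Risk-tuned approximation was developed further by Rockafellar and Royset [2015], and it remains part of the account in Grechuk et al. [2026].

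We answer the question in terms of objective values. Tuning selects a regression from the risk measure without looking at the particular problem, so its guarantee should hold across problems. Fix a family of possible costs, and define

$$\Gamma(f)=\text{the supremum of the suboptimality in (1.1) of a solution to (1.2)}, \tag{1.3}$$

taken over all problems with costs in that family. A regression that minimizes $\Gamma$ will be called *minimax*.

The simplest case has costs $V+h(W)$ and a finite, positively homogeneous, law-invariant $\mathcal R$. If $W$ has no atoms and $m(W)=E[V|W]$, we will show that

$$\Gamma(f)=\mathcal D\big(V-f(W)\big)+\mathcal D\big(f(W)-m(W)\big). \tag{1.4}$$

Tuned regression minimizes the first term. By subadditivity, however, the sum is smallest at $f=m$, the least-squares regression. Whatever tuning saves in the first term is lost in the second.

Our main result, the Substitution Theorem, extends this conclusion to vector inputs, to nonlinear convex costs, and to risk measures without homogeneity. Its key assumption is *pooling*: the risk per bet of a large sum of independent fair bets can be made arbitrarily small. Diagram 1 summarizes the results. Risk is law-invariant throughout, and each theorem lists its remaining assumptions.

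| Setting | Regression to use | Ratio to the best guarantee |
|---|---|---|
| Pooling risk, unrestricted $f$ | conditional mean | $1$ |
| Affine model, homogeneous risk, unique identifiers, one factor | line through two stress scenarios | $1$ |
| The same with $d$ factors | fit to finitely many stress scenarios | $\le 1+\sqrt{d+1}$ |
| Monotonic regret with tail exponent $\theta$, costs $V+h(W)$ | $\theta^{-1}\log E[\exp(\theta V)\mid W]$ | $\le 2$ |

Diagram 1: Regressions and Their Guarantees

These results concern worst cases and known distributions. They do not say that the indicated regression wins in each individual problem, and they do not address sampling error.

Section 2 gives examples. Section 3 proves the Substitution Theorem, and Section 4 derives explicit formulas in the Tuning Theorem. Section 5 treats affine models in the Stress Theorem. Section 6 goes beyond pooling with the Tail Theorem.

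## 2 Some Examples of What Tuning Does

The first example shows how quantile regression can mislead a CVaR optimizer.

**Example 1: An Index Contract.** Let $\mathcal R=\mathrm{CVaR}_\alpha$ with $\alpha\ge1/2$. Let $A$ be an event determined by $W$, with probability $1-\alpha$. On $A$, the loss $V$ equals $1$ with conditional probability $p\in(1-\alpha,1)$. In all other cases $V=0$. Quantile regression at level $\alpha$ gives $f(W)=1_A$, whereas $m(W)=p1_A$.

A contract paying $1$ on $A$ is offered at price $c$. The two possible decisions are assessed as follows.

| | true risk | with $f$ | with $m$ |
|---|---|---|---|
| decline, cost $V$ | $p$ | $1$ | $p$ |
| buy, cost $V-1_A+c$ | $c$ | $c$ | $c$ |

With $\alpha=0.99$ and $p=0.011$, the tuned model accepts any price below $1$ for protection worth $0.011$. Least squares decides correctly at every price. Over all problems with costs $V+h(W)$, we will find $\Gamma(f)=1-p$ and $\Gamma(m)=p(1-p)$.

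The next example shows that some assumption on $\mathcal R$ is needed.

**Example 2: Log-Exponential Risk.** For $\mathcal R(X)=\log E[\exp X]$, the tuned regression is $k(W)=\log E[\exp V|W]$. It satisfies $\mathcal R(V+h(W))=\mathcal R(k(W)+h(W))$ for every bounded $h$. Thus $\Gamma(k)=0$ for these costs, while $\Gamma(m)>0$ unless $k(W)-m(W)$ is constant. This is the tower property whose rigidity was studied by Kupper and Schachermayer [2009]. This risk measure is additive over independent bets, so it does not pool.

Even with CVaR, the risk level matters when a straight line must be fitted to a curved relationship.

**Example 3: No Slope Suits All Levels.** Let $M$ be large and $p=M^{-2}$. Let $W$ be symmetric, with $|W|$ uniform on $[0,1]$ with probability $1-p$ and uniform on $[M,M+1]$ otherwise. Put $V=W1_{\{|W|\le1\}}$. Consider costs $V+h(W)$, with both $h$ and $f$ affine. Every slope then misses the best guarantee by a factor at least of order $M$, either for $\mathrm{CVaR}_{1/2}$ or for $\mathrm{CVaR}_{1-p/2}$. Section 5 verifies this and identifies the best slope at each level.

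## 3 The Guarantee and Its Best Value

**Measures of risk.** The probability space is atomless. A *regular* measure of risk is a closed convex functional $\mathcal R:\mathcal L^2\to(-\infty,\infty]$ with $\mathcal R(C)=C$ for constants and $\mathcal R(X)>EX$ for nonconstant $X$. It satisfies $\mathcal R(X+C)=\mathcal R(X)+C$.

*Throughout the paper, $\mathcal R$ is regular, law-invariant, and finite on bounded random variables.* Since only laws matter, the probability space may be enlarged when needed.

Write $X\preceq Y$ if $E\phi(X)\le E\phi(Y)$ for every convex $\phi$. Closed, convex, law-invariant functionals respect this order (see Bellini et al. [2021]):

$$X\preceq Y\implies \mathcal R(X)\le\mathcal R(Y),\qquad\text{in particular}\quad \mathcal R(E[X|W])\le \mathcal R(X). \tag{3.1}$$

Let $\varepsilon$ take the values $\pm1$ with equal probability. If $EX=0$ and $|X|\le M$, then $X\preceq M\varepsilon$. Hence $\mathcal R$ is bounded on balls of $\mathcal L^\infty$, and by convexity it is Lipschitz on them.

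The recession functional $\mathcal R^\infty(X)=\lim_{t\to\infty}\mathcal R(tX)/t$ is positively homogeneous and inherits (3.1). For bounded $X$ and $Y$,

$$\mathcal R(Y+X)-\mathcal R(Y)\le\mathcal R^\infty(X), \tag{3.2}$$

and the left side tends to the right side along $Y=tX$ as $t\to\infty$. This follows from [Rockafellar, 1970, Theorem 8.5], applied on the span of $X$ and $Y$.

**Pooling.** Let $S_n$ be the sum of $n$ independent copies of $\varepsilon$. We say that $\mathcal R$ *pools* if

$$\liminf_{n\to\infty}\mathcal R(S_n)/n=0. \tag{3.3}$$

**Pooling Criteria.** *Either of the following ensures that $\mathcal R$ pools.*

(a) *$\mathcal R$ is finite on $\mathcal L^p$ for some $p\in[2,\infty)$, and $\mathcal R^\infty(\varepsilon)<\infty$. The last condition is automatic if $\mathcal R$ is monotonic or positively homogeneous.*

(b) *$\mathcal R(X)=\min_C\{C+Ev(X-C)\}$, where $v$ is finite, convex and nondecreasing, $v(0)=0$, and $x^{-1}\log v(x)\to0$ as $x\to\infty$.*

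**Proof.** Fix $\eta>0$. Hoeffding's inequality gives $\operatorname{prob}\{S_n>\eta n\}\le \exp(-\eta^2n/2)$.

In (a), let $Y_n$ be $S_n$ clipped to $[-\eta n,\eta n]$. Then $Y_n\preceq\eta n\varepsilon$ and $\|S_n-Y_n\|_p\to0$. A finite closed convex functional on $\mathcal L^p$ is continuous, so (3.2) gives

$$\mathcal R(S_n)\le \mathcal R(S_n-Y_n)+\mathcal R^\infty(Y_n)\le o(1)+\eta n\mathcal R^\infty(\varepsilon).$$

In (b), the choice $C=\eta n$ gives $\mathcal R(S_n)\le\eta n+v(n)\exp(-\eta^2n/2)=\eta n+o(1)$. In both cases $\eta$ is arbitrary. ∎

Thus the risk measures in Examples 1, 2, 3, 7, 10, 11 and 12 of Rockafellar and Uryasev [2013] all pool.

**Families of costs.** Let $V$ be bounded with values in $\mathbb R^r$, and let $W$ have values in $\mathbb R^d$. Except in Section 5, the functions of $w$ that we use are bounded and Borel. We abbreviate $f(W)$ by $f$, $g(V,W)$ by $g(V)$, and $g(f(W),W)$ by $g(f)$. As before, $m=E[V|W]$.

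A *cost function* is a Borel function $g(v,w)$ that is convex in $v$ and bounded on each set $\{|v|\le M\}\times\mathbb R^d$. For a nonempty family $\mathcal G$ of cost functions, let $\mathcal A$ consist of the functions $a(w)$ such that $a(w)\cdot v$ belongs to $\mathcal G$. The family is *admissible* for $\mathcal R$ if:

- (G1) $g+h\in\mathcal G$ for every $g\in\mathcal G$ and every function $h(w)$;
- (G2) for every $g\in\mathcal G$ and every $f$, some $a\in\mathcal A$ has $a(w)\in\partial_vg(f(w),w)$ for all $w$;
- (G3) all members of $\mathcal G$ are affine in $v$, or $\mathcal R$ is monotonic.

One example is the *hedging family* $\{v+h(w)\}$, with $r=1$. Another is the portfolio family $\{x\cdot v+h(w)\mid x\in K\}$, for any nonempty $K\subset\mathbb R^r$. For monotonic $\mathcal R$ there is also the *Lipschitz family* of all cost functions that are 1-Lipschitz in $v$. There the subgradient of least norm serves in (G2).

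A problem is any indexed collection $\{g_x\}\subset\mathcal G$. Put $\Delta_f(g)=\mathcal R(g(V))-\mathcal R(g(f))$. Then (1.3) becomes

$$\Gamma(f)=\sup_{g\in\mathcal G}\Delta_f(g)-\inf_{g\in\mathcal G}\Delta_f(g). \tag{3.4}$$

Indeed, if $\hat x$ solves (1.2), then $\mathcal R(g_{\hat x}(V))-\mathcal R(g_x(V))\le\Delta_f(g_{\hat x})-\Delta_f(g_x)$ for every $x$. Conversely, take $g,g'\in\mathcal G$ and $\eta>0$. Add constants so that $\mathcal R(g(f))=0$ and $\mathcal R(g'(f))=\eta$, which leaves $\Delta_f$ unchanged. In the choice between these two costs, (1.2) selects $g$ and loses at least $\Delta_f(g)-\Delta_f(g')-\eta$.

**Substitution Theorem.** *Let $V$ be bounded, and let the distribution of $W$ have no atoms.*

(a) *If $\mathcal R$ pools and $\mathcal G$ is admissible, then for every bounded $f$,*

$$\Gamma(f)=\sup_{g\in\mathcal G}\Delta_f(g)+\sup_{a\in\mathcal A}\mathcal R^\infty\big(a\cdot(f-m)\big)\ \ge\ \sup_{g\in\mathcal G}\Delta_m(g)=\Gamma(m). \tag{3.5}$$

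*Thus the conditional mean is minimax for all such $\mathcal R$ and $\mathcal G$ at once.*

(b) *For the hedging family, the conditional mean is minimax whenever $\mathcal R$ is finite on some $\mathcal L^p$ with $2\le p<\infty$, whether or not $\mathcal R$ pools.*

The competitor $f$ need not come from an error measure. It may be designed with full knowledge of $\mathcal R$, $\mathcal G$ and the joint law of $(V,W)$. Factors with atoms are covered if the costs may also involve independent background randomness, since appending a uniform variable to $W$ leaves $m$ unchanged.

That substituting means underestimates convex costs is classical; see Madansky [1960]. Iancu et al. [2015] use composition with conditional expectation to bound a coherent risk measure from below, and they study multiplicative approximation factors. For risk-neutral linear problems the conditional mean loses nothing; see Elmachtoub and Grigas [2022]. Under risk aversion it does lose something. What is new in (3.5), to our knowledge, is that no other substitute loses less in the worst case.

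The proof rests on the following identity. Its telescoping step adapts the argument of Samuelson [1963] about repeated bets.

**Pooling Lemma.** *Suppose $\mathcal R$ pools and $W$ has no atoms. Let $u$ be a bounded function of $W$, and let $Z$ be bounded with $E[Z|W]=0$. Then*

$$\sup_h\{\mathcal R(h+u)-\mathcal R(h+Z)\}=\mathcal R^\infty(u), \tag{3.6}$$

*where $h$ ranges over the bounded functions of $W$.*

**Proof.** Call the supremum $c$. By (3.1), $\mathcal R(h+Z)\ge\mathcal R(h)$, so (3.2) gives $c\le\mathcal R^\infty(u)$. For the reverse inequality we may assume $c<\infty$.

*Step 1: allowing extra randomness.* We claim that

$$\mathcal R(H+u)\le\mathcal R(H+Z)+c \tag{3.7}$$

for every bounded $H$ that is conditionally independent of $Z$ given $W$.

We use the theorem of Dvoretzky et al. [1951]. Given finitely many atomless finite measures, and finitely many measurable functions $\pi_i\ge0$ with sum $1$, it provides a measurable partition $\{B_i\}$ such that $\nu(B_i)=\int\pi_i\,d\nu$ for every $i$ and every one of the measures $\nu$.

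Round $H,u,Z$ down to multiples of $\eta>0$, obtaining finitely valued $H',u',Z'$. Let $t_i$ be the values of $H'$, and let $\pi_i(w)=\operatorname{prob}\{H'=t_i\mid W=w\}$. Apply the theorem to the atomless measures

$$\nu_{y,z}(B)=\operatorname{prob}\{W\in B,\ u'=y,\ Z'=z\},$$

and put $h=t_i$ on $B_i$. By conditional independence, $\int\pi_i\,d\nu_{y,z}$ is the probability that $(H',u',Z')=(t_i,y,z)$. So $(h,u',Z')$ and $(H',u',Z')$ have the same law.

We know that $\mathcal R(h+u)\le\mathcal R(h+Z)+c$. Since $\mathcal R$ is law-invariant and Lipschitz on balls of $\mathcal L^\infty$, this gives (3.7) up to an error $O(\eta)$. Let $\eta\to0$.

*Step 2: repeating the substitution.* Given $W$, let $Z_1,\dots,Z_n$ be independent, each with the conditional law of $Z$. Put

$$H_j=Z_1+\cdots+Z_{j-1}+(n-j)u .$$

Step 1 applies to $(W,Z_j,H_j)$ and gives $\mathcal R(H_j+u)\le\mathcal R(H_j+Z_j)+c$. Because $H_j+Z_j=H_{j+1}+u$ for $j<n$, these inequalities telescope to

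$$\mathcal R(nu)\le\mathcal R(Z_1+\cdots+Z_n)+nc. \tag{3.8}$$

*Step 3: pooling the residuals.* Let $|Z|\le M$, and choose an odd $k$ with $E|S_k|\ge M$. Conditioning $S_k$ on its sign shows that $M\varepsilon\preceq S_k$. Hence the conditional law of each $Z_j$ precedes that of $S_k$. The convex order is preserved by independent sums and by mixtures, so $Z_1+\cdots+Z_n\preceq S_{kn}$. Now (3.8) yields

$$\mathcal R(nu)/n\le \mathcal R(S_{kn})/n+c.$$

By (3.1), $\mathcal R(S_n)$ is nondecreasing in $n$. Therefore (3.3) implies $\liminf_n\mathcal R(S_{kn})/n=0$, and we get $\mathcal R^\infty(u)\le c$. ∎

**Proof of the Substitution Theorem.** (a) Write $B(f)=\sup_{a\in\mathcal A}\mathcal R^\infty(a\cdot(f-m))$. Given $g\in\mathcal G$, choose $a$ as in (G2). Convexity gives

$$g(m)\le E[g(V)|W],\qquad g(f)\le g(m)+a\cdot(f-m),$$

and both are equalities if $g$ is affine. By (G3), (3.1) and (3.2), it follows that

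$$0\le\Delta_m(g)\le\Delta_f(g)+B(f). \tag{3.9}$$

In particular, $\inf_g\Delta_f(g)\ge-B(f)$.

For $a\in\mathcal A$ and any $h$, the cost $g(v,w)=h(w)+a(w)\cdot(v-m(w))$ belongs to $\mathcal G$, and

$$-\Delta_f(g)=\mathcal R\big(h+a\cdot(f-m)\big)-\mathcal R\big(h+a\cdot(V-m)\big).$$

By the Pooling Lemma, the supremum over $h$ is $\mathcal R^\infty(a\cdot(f-m))$. Thus $\inf_g\Delta_f(g)=-B(f)$. Together with (3.4) and $B(m)=0$, this proves both equalities in (3.5). The inequality follows by taking suprema in (3.9).

(b) If $\mathcal R^\infty(\varepsilon)<\infty$, then $\mathcal R$ pools and (a) applies. Suppose $\mathcal R^\infty(\varepsilon)=\infty$, and put $u=m-f$. If $u$ is constant, then $\Gamma(f)=\Gamma(m)$. Otherwise, conditioning on whether $u>Eu$ shows that $\eta\varepsilon\preceq u-Eu$ for small $\eta>0$, so $\mathcal R^\infty(u)=\infty$. Then

$$\sup_g\Delta_f(g)\ge\sup_h\{\mathcal R(h+m)-\mathcal R(h+f)\}=\mathcal R^\infty(u)=\infty,$$

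and $\Gamma(f)=\infty$. ∎

## 4 Explicit Formulas and Further Interpretations

With positive homogeneity, the guarantee can be written directly in terms of the quadrangle.

**Tuning Theorem.** *Let $\mathcal R$ be positively homogeneous and finite on some $\mathcal L^p$ with $2\le p<\infty$. Let $V$ be bounded, and let $W$ have no atoms.*

(a) *For the hedging family,*

$$\Gamma(f)=\mathcal D(V-f)+\mathcal D(f-m). \tag{4.1}$$

*For the Lipschitz family, with $\mathcal R$ monotonic, $\Gamma(f)=\mathcal R(|V-f|)+\mathcal R(|f-m|)$.*

(b) *Suppose $\mathcal D(-X)\le\kappa\mathcal D(X)$ for all $X$, and $f$ minimizes $\mathcal D(V-f)$ over all bounded functions of $W$. Then for the hedging family,*

$$\Gamma(m)\le\Gamma(f)\le(1+\kappa)\Gamma(m).$$

*For $\mathrm{CVaR}_\alpha$ with $\alpha\ge1/2$, the best constant on the right is $1/(1-\alpha)$.*

(c) *Let $T$ be any real-valued law-invariant functional on bounded variables, other than the mean, with $T(0)=0$. Then for some bounded $V$, the conditional statistic $f=T(V|W)$ has $\Gamma(f)>\Gamma(m)$ in the hedging family.*

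Formula (4.1) extends to $V,f\in\mathcal L^p$, because both sides are Lipschitz in that norm. Part (c) says that the mean is the only statistic that is always minimax.

**Proof.** (a) Subadditivity gives $\Delta_f(g)\le\mathcal R(g(V)-g(f))$. Equality holds once $g$ is replaced by $g-g(f)$, which belongs to $\mathcal G$. Since $\mathcal R^\infty=\mathcal R$, formula (3.5) becomes

$$\Gamma(f)=\sup_{g\in\mathcal G}\mathcal R\big(g(V)-g(f)\big)+\sup_{a\in\mathcal A}\mathcal R\big(a\cdot(f-m)\big).$$

For the hedging family this is $\mathcal R(V-f)+\mathcal R(f-m)$, and the two expectations cancel. For the Lipschitz family, the suprema are attained by $g(v,w)=|v-f(w)|$ and by a unit vector $a$ pointing along $f-m$.

(b) We have $\mathcal D(V-f)\le\mathcal D(V-m)=\Gamma(m)$. By (3.1),

$$\mathcal D(f-m)\le\mathcal D(f-V)\le\kappa\mathcal D(V-f).$$

This proves the upper bound, and the lower bound is (3.5).

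For CVaR, $\mathcal D(X)=\min_CE[\kappa(X-C)_++(X-C)_-]$ with $\kappa=\alpha/(1-\alpha)\ge1$. Hence $\mathcal D(-X)\le\kappa\mathcal D(X)$, and $1+\kappa=1/(1-\alpha)$. In Example 1,

$$\mathcal R(V-f)=0,\qquad \mathcal R(f-m)=1-p,\qquad \mathcal R(V-m)=p(1-p).$$

So $\Gamma(f)/\Gamma(m)=1/p$, which approaches $1/(1-\alpha)$ as $p\downarrow1-\alpha$.

(c) Take a bounded $Y$, independent of $W$, with $\delta=T(Y)-EY\ne0$, and put $Z=Y-EY$. For an event $A$ determined by $W$, with probability in $(0,1)$, let $V=Y1_A$. Then $f=T(Y)1_A$. If the assertion fails, (4.1) gives

$$\mathcal D((Z-\delta)1_A)+\mathcal D(\delta1_A)=\mathcal D(Z1_A)\quad\text{for all such }A. \tag{4.2}$$

In particular, $Z$ is nonconstant. We may assume $\delta>0$, since otherwise we can replace $\mathcal D(X),Z,\delta$ in (4.2) by $\mathcal D(-X),-Z,-\delta$. Choose $\eta>0$ with $\pi=\operatorname{prob}\{Z>-\eta\}\in(0,1)$, and put $A'=A\cap\{Z\le-\eta\}$.

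Let $Q$ be a subgradient of $\mathcal D$ on $\mathcal L^p$ at $X=Z1_A$. Then $E[QX']\le\mathcal D(X')$ for all $X'$, with equality at $X$. This gives $EQ=0$. By (4.2) it also gives $E[Q1_A]=\mathcal D(1_A)>0$, so $E[Q|A^c]<0$.

For small $t>0$, the variable

$$X_t=X+t\left(\frac{1_{A'}}{\operatorname{prob}A'}-\frac{1_{A^c}}{\operatorname{prob}A^c}\right)$$

has the same mean as $X$. It is obtained by moving outcomes toward $-\eta/2$ without crossing that point, so $X_t\preceq X$. Consequently $E[QX_t]\le\mathcal D(X_t)\le\mathcal D(X)=E[QX]$, which says that $E[Q|A']\le E[Q|A^c]<0$. Therefore

$$\mathcal D(1_{A\setminus A'})\ge E[Q1_A]-E[Q1_{A'}]\ge\mathcal D(1_A).$$

Let $\phi(s)$ be the deviation of an indicator of probability $s$. We have shown that $\phi(\pi s)\ge\phi(s)>0$ for every $s\in(0,1)$. But continuity on $\mathcal L^p$ gives $\phi(\pi^ns)\to0$, a contradiction. ∎

**Convex problems.** The problems used to prove (3.4) had only two feasible decisions. If $\mathcal R$ is positively homogeneous and $\mathcal G$ is convex, then convex problems in one variable already produce the same $\Gamma$. Given $g,g'\in\mathcal G$ and $\eta>0$, use the costs

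$$(1-t)\big[g-g(f)\big]+t\big[g'-\mathcal R(g'(f))+\eta\big],\qquad 0\le t\le1.$$

The objective in (1.2) is $t\eta$, so $t=0$ is chosen. Comparison with $t=1$ shows a loss of at least $\Delta_f(g)-\Delta_f(g')-\eta$.

**Constraints.** Suppose (1.1) also has constraints $\mathcal R_i(g_{i,x}(V))\le c_i$, each with its own pooling risk measure and admissible family. The smallest tightening of the $i$th altered constraint that always ensures true feasibility is $\sup_g\Delta_{i,f}(g)$. The tightened constraint retains every decision whose true slack is at least $\Gamma_i(f)$, and by (3.4) no smaller slack always suffices. The single regression $m$ minimizes all these numbers together.

**Restricted regression classes.** In the setting of (4.1), suppose $f$ must belong to a class $\mathcal C$. If $V$ is itself a function of $W$, then $\Gamma(f)=\mathcal D(V-f)+\mathcal D(f-V)$. The minimax fit therefore comes from the *reverted* quadrangle of Rockafellar and Uryasev [2013], which for CVaR is their Example 11.

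For general $V$, let $f^\circ$ minimize $\mathcal D(m-f)+\mathcal D(f-m)$ over $\mathcal C$. Then for every $f\in\mathcal C$,

$$\Gamma(f^\circ)\le\mathcal D(V-m)+\big[\mathcal D(m-f)+\mathcal D(f-m)\big]\le2\Gamma(f).$$

So one may remove the noise by least squares and then approximate $m$ by reverted regression.

**Models with simulated residuals.** Let $\mathcal G$ be affine, under the hypotheses of part (a) of the Substitution Theorem. Replace $V$ by any bounded random vector $\hat V$, and put $\hat m=E[\hat V|W]$. Applying (3.1) and the Pooling Lemma in each direction gives

$$\Gamma(\hat V)\ge\sup_{a\in\mathcal A}\mathcal R^\infty\big(a\cdot(m-\hat m)\big)+\sup_{a\in\mathcal A}\mathcal R^\infty\big(a\cdot(\hat m-m)\big).$$

Thus no choice of residual distribution compensates for a wrong conditional mean. By (3.2), passing to $\hat V+m-\hat m$ increases $\Gamma$ by at most the right side, so recentering at most doubles it.

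## 5 Tuning in Affine Factor Models

Now let $V$ and $W$ be square integrable, with $1,W_1,\dots,W_d$ linearly independent. The regression $f$ must be affine. The costs are $x\cdot v+h(w)$, with $h$ affine and $x$ in a nonempty bounded set $K\subset\mathbb R^r$. Formula (3.4) still holds, since it required only the addition of constants.

Let $\mathcal R$ be positively homogeneous and finite on $\mathcal L^2$. A *risk identifier* of $X$ is a $Q$ such that $E[QY]\le\mathcal R(Y)$ for all $Y$, with equality at $X$. Necessarily $EQ=1$. We assume that each nonconstant affine $h(W)$ has a unique identifier $Q_h$. The directional derivative of $\mathcal R$ at $h$ is then $Y\mapsto E[Q_hY]$. Uniqueness holds for mean-standard-deviation risk, and it holds for CVaR and its finite mixtures when $W$ has a density.

Each $Q_h$ can be viewed as a stress scenario for the factors. Under it, the factors and inputs have means

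$$w_h=E[Q_hW],\qquad v_h=E[Q_hV].$$

A *componentwise rule* assigns an affine function of $W$ to each scalar in $\mathcal L^2$, and is applied to each component of $V$ without reference to $K$.

**Stress Theorem.** *Under these assumptions, the following hold.*

(a) *If an affine $f^*$ satisfies $f^*(w_h)=v_h$ for all $h$, then it is minimax among affine functions, for every $K$. If $m$ is affine, $f^*=m$ has this property. If $d=1$, such an $f^*$ always exists, and its slope is*

$$b^*=\frac{E[(Q_W-Q_{-W})V]}{E[(Q_W-Q_{-W})W]}. \tag{5.1}$$

(b) *There are finitely many scenarios $Q_{h_j}$ and weights $\pi_j$, depending only on $\mathcal R$ and $W$, with the following property. For all $V$ and $K$, the affine function $f^\circ$ minimizing $\sum_j\pi_j|v_{h_j}-f(w_{h_j})|^2$ satisfies*

$$\Gamma(f^\circ)\le\big(1+\sqrt{d+1}\,\big)\inf_{f\text{ affine}}\Gamma(f). \tag{5.2}$$

(c) *Let $\mathcal R=\mathrm{CVaR}_{1/2}$ and let $W$ be standard normal. If a componentwise rule achieves (5.2) with a constant $C$ in place of $1+\sqrt{d+1}$, for all $r$, $V$ and $K$, then $C\ge\frac12\big(\sqrt{2d/\pi}-1\big)$.*

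Here the risk measure enters through the scenarios, and the fit itself is linear in $V$. For CVaR and continuously distributed $W$, formula (5.1) is the slope between the mean points of $(W,V)$ over the upper and lower $(1-\alpha)$-tails of $W$. This is the grouping estimator of Wald [1940] when $\alpha=1/2$, and that of Bartlett [1949] when $\alpha=2/3$. It is also the generalized beta of Rockafellar et al. [2006], taken for the reverted deviation.

The use of an optimal design in (b) follows a known method for uniform approximation; see Lattimore et al. [2020]. The end of (c) is the classical trace argument for projection constants.

**Proof.** Put $Z_f=V-f$. The values of $\Delta_f$ are the numbers $\mathcal R(h+x\cdot Z_f)-\mathcal R(h)$, with $h$ affine and $x\in K$. Such a number is at most $\mathcal R(x\cdot Z_f)$, with equality for constant $h$. For nonconstant $h$ it is at least $E[Q_h\,x\cdot Z_f]$, and it tends to that value along $th$ as $t\to\infty$. Hence $\Gamma(f)=U(f)+L(f)$, where

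$$U(f)=\sup_{x\in K}\mathcal R(x\cdot Z_f),\qquad L(f)=\sup_{x\in K}\sup_h\,x\cdot\big(f(w_h)-v_h\big). \tag{5.3}$$

Also, every scalar affine function $u$ satisfies

$$\mathcal R(u(W))=\max_h u(w_h). \tag{5.4}$$

(a) We have $L(f^*)=0$. By (5.4), $L(f)=\sup_x\mathcal R(x\cdot(f-f^*))$. Subadditivity now gives $\Gamma(f^*)=U(f^*)\le U(f)+L(f)$.

By (3.1), $E[Q_h|W]$ is also an identifier of $h$, so it equals $Q_h$. Thus $v_h=E[Q_hm]$, which is $m(w_h)$ when $m$ is affine.

If $d=1$, the only scenarios are $Q_W$ and $Q_{-W}$. Their factor means differ by $\mathcal D(W)+\mathcal D(-W)>0$, so a line passes through the two points.

(b) The set $\Phi=\{(1,w_h)\}$ is compact, because $b\mapsto\mathcal R(b\cdot W)$ is convex and differentiable away from $0$, and the $w_h$ are the values of its continuous gradient on the unit sphere. The set spans $\mathbb R^{d+1}$, because $b\cdot(w_{b\cdot W}-w_{-b\cdot W})>0$ for $b\ne0$.

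For a compact spanning set, the theorem of Kiefer and Wolfowitz [1960] provides finitely many points $\varphi_j\in\Phi$ and probabilities $\pi_j$ such that $N=\sum_j\pi_j\varphi_j\varphi_j^{\top}$ is invertible and $\varphi^{\top}N^{-1}\varphi\le d+1$ on $\Phi$. By Cauchy–Schwarz, the weighted fit to data $|z_j|\le\rho$ then satisfies

$$\Big|\sum_j\pi_jz_j\,\varphi^{\top}N^{-1}\varphi_j\Big|\le\rho\sqrt{d+1}\qquad\text{for all }\varphi\in\Phi.$$

Fix an affine $f$, and put $c=(U(f)-L(f))/2$ and $\rho=\Gamma(f)/2$. For $x\in K$, the function $u=x\cdot(f^\circ-f)$ is the weighted fit to the numbers $E[Q_{h_j}x\cdot Z_f]$. By (5.3) these lie within $\rho$ of $c$. Hence $|u(w_h)-c|\le\rho\sqrt{d+1}$ for all $h$.

For a cost $g$ with exposure $x$, the difference $\Delta_f(g)-\Delta_{f^\circ}(g)$ lies in $[-\mathcal R(-u),\mathcal R(u)]$. By (5.4) it is therefore within $\rho\sqrt{d+1}$ of $c$. Now (3.4) gives (5.2).

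(c) Here $\mathcal D(X)=\min_cE|X-c|$ and $Q_h+Q_{-h}=2$. For $K=\{x\}$, formula (5.3) therefore yields

$$\mathcal D(x\cdot Z_f)\le\Gamma(f)\le2\mathcal D(x\cdot Z_f).$$

Let $b(Y)\in\mathbb R^d$ be the slope that the rule assigns to $Y$. Take $V=(Y_1,Y_2,\lambda_1Y_1+\lambda_2Y_2)$ and $x=(\lambda_1,\lambda_2,-1)$. The best guarantee is $0$, so $b$ must be linear. Taking $V=W_i$ shows in the same way that $b(W_i)$ is the $i$th unit vector.

For $V=Y$ and $x=1$, comparison with $f=0$ gives $\mathcal D(Y-b(Y)\cdot W)\le2C\mathcal D(Y)$. Thus

$$\sqrt{2/\pi}\,|b(Y)|=\mathcal D(b(Y)\cdot W)\le(1+2C)E|Y|.$$

By the duality of $\mathcal L^1$ and $\mathcal L^\infty$, $b(Y)=E[Y\xi]$ for a random vector with $|\xi|\le(1+2C)\sqrt{\pi/2}$. Then $d=E[W\cdot\xi]\le\sqrt d\,(1+2C)\sqrt{\pi/2}$, as required. ∎

We can now verify Example 3. With one factor and $K=\{1\}$, formula (5.3) gives

$$|E[(Q_W-Q_{-W})Z_f]|\le\Gamma(f)\le\mathcal R(Z_f)+\mathcal R(-Z_f).$$

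At level $1/2$, slope $1$ has $\Gamma\le p(2M+1)$, while every slope $b\le1/2$ has $\Gamma\ge1/2-p(M+1)$. At level $1-p/2$, slope $0$ has $\Gamma\le2$, while every slope $b\ge1/2$ has $\Gamma\ge M$. Since $p=M^{-2}$, the claim follows.

## 6 Regret with Exponential Tails

We return to bounded inputs and unrestricted regression, in order to treat cases like Example 2 where pooling fails. Consider a monotonic expectation quadrangle,

$$\mathcal R(X)=\min_C\{C+Ev(X-C)\}, \tag{6.1}$$

where $v$ is finite, convex and nondecreasing, with $v(0)=0$ and $v(x)>x$ for $x\ne0$. Say that $v$ has *tail exponent* $\theta\in[0,\infty]$ if $v(x+t)/v(x)\to\exp(\theta t)$ as $x\to\infty$, for every $t>0$. Define

$$k_\theta=\theta^{-1}\log E[\exp(\theta V)|W],$$

with $k_0=m$ and with $k_\infty$ the conditional essential supremum of $V$.

**Tail Theorem.** *Let $\mathcal R$ have the form (6.1) with tail exponent $\theta$. Let $V$ be bounded, and let $W$ have no atoms. Then, for the hedging family,*

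$$\Gamma(k_\theta)\le2\,\Gamma(f)\quad\text{for every bounded }f.$$

*If $\theta=0$, the factor $2$ can be replaced by $1$.*

Changing $v$ on a bounded interval can change the statistic of the quadrangle, and with it the tuned regression. It has no effect on $k_\theta$.

**Proof.** If $\theta=0$, then $x^{-1}\log v(x)\to0$, so $\mathcal R$ pools and the Substitution Theorem applies. Let $\theta>0$, and write $v'$ for the right derivative. Then $v$ grows at least exponentially, and $v'(x)\to\infty$ as $x\to\infty$.

Put $\lambda=v'(-\infty)\in[0,1)$. Replacing $v(x)$ by $(v(x)-\lambda x)/(1-\lambda)$ preserves the hypotheses and divides every $\Gamma(f)$ by $1-\lambda$. So we may assume $v'(-\infty)=0$.

Let $z=k_\theta-f$, with essential bounds $\inf z$ and $\sup z$. Monotonicity gives $\Gamma(k_\theta)\le\Gamma(f)+\sup z-\inf z$. It therefore suffices to prove

$$\sup_g\Delta_f(g)\ge\sup z,\qquad \inf_g\Delta_f(g)\le\inf z. \tag{6.2}$$

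Fix $b<\sup z$, put $Y=V-f-b$, and let $|Y|\le M$. There are an event $A_0$ of positive probability, determined by $W$, and a number $x_0>0$ such that

$$E[v(x+Y)|W]\ge v(x)\quad\text{on }A_0\text{ for all }x\ge x_0. \tag{6.3}$$

For finite $\theta$, take $A_0=\{z\ge b+\eta\}$ with $\eta>0$ small. There $E[\exp(\theta Y)|W]\ge\exp(\theta\eta)>1$. Moreover, $v(x+t)/v(x)\to\exp(\theta t)$ uniformly for $|t|\le M$, since these are monotone functions of $t$ with a continuous limit. For $\theta=\infty$, take $A_0=\{\operatorname{prob}\{Y\ge\eta\mid W\}\ge\eta\}$ with $\eta$ small, and use $\eta\,v(x+\eta)\ge v(x)$ for large $x$.

Since $W$ has no atoms, we can choose an event $A\subset A_0$ determined by $W$, and then $x_1>x_0$, such that

$$0<\operatorname{prob}(A)\,v'(x_0+M)<1<\operatorname{prob}(A)\,v'(x_1-M).$$

Put $h=-t1_{A^c}$. For large $t$, and for both $X=h$ and $X=h+Y$, the convex function $x\mapsto Ev(X+x)-x$ has negative right derivative at $x_0$ and positive right derivative at $x_1$. Its minimum $\mathcal R(X)$ is thus attained in $[x_0,x_1]$.

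For $x$ in that interval, apply (6.3) on $A$ and the slope bound on $A^c$ to get

$$Ev(h+Y+x)\ge Ev(h+x)-Mv'(x_1+M-t).$$

Hence $\mathcal R(h+V-f)-\mathcal R(h)\ge b-o(1)$ as $t\to\infty$. This proves the first inequality in (6.2).

For the second, fix $b>\inf z$, define $Y$ as before, and take $A_0=\{z\le b-\eta\}$ with $\eta>0$ small. Then (6.3) holds with the inequality reversed. For finite $\theta$ this follows from the same uniform limit, and for $\theta=\infty$ from $Y\le0$ on $A_0$. The same construction now gives $\mathcal R(h+V-f)-\mathcal R(h)\le b+o(1)$. ∎

## References

Bartlett, M. S. (1949) "Fitting a straight line when both variables are subject to error," *Biometrics* **5**, 207–212.

Bellini, F., Koch-Medina, P., Munari, C., and Svindland, G. (2021) "Law-invariant functionals on general spaces of random variables," *SIAM Journal on Financial Mathematics* **12**, 318–341.

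Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951) "Relations among certain ranges of vector measures," *Pacific Journal of Mathematics* **1**, 59–74.

Elmachtoub, A. N. and Grigas, P. (2022) "Smart 'predict, then optimize'," *Management Science* **68**, 9–26.

Grechuk, B., Malandii, A., Rockafellar, R. T., and Uryasev, S. (2026) "The risk quadrangle in optimization: an overview with recent results and extensions," arXiv:2603.27370.

Iancu, D. A., Petrik, M., and Subramanian, D. (2015) "Tight approximations of dynamic risk measures," *Mathematics of Operations Research* **40**, 655–682.

Kiefer, J. and Wolfowitz, J. (1960) "The equivalence of two extremum problems," *Canadian Journal of Mathematics* **12**, 363–366.

Kupper, M. and Schachermayer, W. (2009) "Representation results for law invariant time consistent functions," *Mathematics and Financial Economics* **2**, 189–210.

Lattimore, T., Szepesvári, C., and Weisz, G. (2020) "Learning with good feature representations in bandits and in RL with a generative model," *Proceedings of the 37th International Conference on Machine Learning*.

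Madansky, A. (1960) "Inequalities for stochastic linear programming problems," *Management Science* **6**, 197–204.

Rockafellar, R. T. (1970) *Convex Analysis*, Princeton University Press.

Rockafellar, R. T. and Royset, J. O. (2015) "Measures of residual risk with connections to regression, risk tracking, surrogate models, and ambiguity," *SIAM Journal on Optimization* **25**, 1179–1208.

Rockafellar, R. T. and Uryasev, S. (2013) "The fundamental risk quadrangle in risk management, optimization and statistical estimation," *Surveys in Operations Research and Management Science* **18**, 33–53.

Rockafellar, R. T., Uryasev, S., and Zabarankin, M. (2006) "Optimality conditions in portfolio analysis with general deviation measures," *Mathematical Programming* **108**, 515–540.

Rockafellar, R. T., Uryasev, S., and Zabarankin, M. (2008) "Risk tuning with generalized linear regression," *Mathematics of Operations Research* **33**, 712–729.

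Samuelson, P. A. (1963) "Risk and uncertainty: a fallacy of large numbers," *Scientia* **98**, 108–113.

Wald, A. (1940) "The fitting of straight lines if both variables are subject to error," *Annals of Mathematical Statistics* **11**, 284–300.
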